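# A LOGARITHMIC THRESHOLD FOR THE SUCTION NEEDED IN STATE-CONSTRAINED CONTROL OF PLANE SYMMETRIC NAVIER-STOKES FLOW

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The suppression of recirculation behind a smooth symmetric body is studied for symmetric solutions of the plane stationary Navier-Stokes equations with small viscosity $\nu$. The control is a wall suction with a given smooth positive profile. Pointwise state constraints forbid reverse flow and reversed boundary vorticity, bound the speed, and keep the velocity within a small fixed tolerance of the potential flow on a ring around the body. It is proved that these constraints require suction of order at least $\sqrt{\nu\log(1/\nu)}$, so that no fixed multiple of the classical order $\sqrt\nu$ suffices. If the speed may exceed the potential speed only by the tolerance, and a tangential wall velocity of the size of the tolerance is allowed, the constant in front of $\sqrt{\nu\log(1/\nu)}$ is determined exactly as first $\nu$ and then the tolerance tend to zero. In the same limit the best profile is identified. The lower bounds also hold for no-slip walls.

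*Key words and phrases.* Boundary control, Navier-Stokes equations, state constraints, suction, separation, vanishing viscosity.

## 1. INTRODUCTION

De los Reyes and Yousept [4] proposed to remove recirculation from a stationary flow by Dirichlet boundary control under pointwise constraints on the velocity. In one of their computations the optimal control is a suction through the wall. Their existence theorem assumes that the constraints can be met, and their optimality conditions assume that the viscosity dominates the convective term. This leaves open how much control is needed when the viscosity $\nu$ is small.

Boundary layer theory suggests an answer that goes back to Prandtl: suction of order $\sqrt\nu$ should keep the flow attached (see [14], and [13] for experiments with a porous cylinder). For the Prandtl equations, separation is analyzed in [3, 15] and stability under suction in [10]. For the Navier-Stokes equations, stationary boundary layer expansions along a plate are justified in [5, 7]. Layers with strong suction are treated in [16] and, for stationary flow in a half-plane, in [11]. These works do not bound from below the suction that a Navier-Stokes flow past a body requires, and we know of no earlier bound of this kind.

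We show that the classical order is too small by a factor $\sqrt{\log(1/\nu)}$, and we compute the threshold. For a circular cylinder with uniform suction, the ratio of the critical suction speed to the speed of the stream is
$$2\sqrt{\frac{\log Re}{Re}},$$
where $Re$ is based on the diameter. Below this value no symmetric stationary flow satisfies the constraints described in the abstract. Above it such a flow exists in a bounded region around the body, with an arbitrarily small tangential velocity on the wall. The lower bound assumes no boundary layer expansion, no bound on the thickness of the layer, and no rate of convergence to the potential flow.

The logarithm has a simple origin. The wall produces vorticity of size about $\nu^{-1/2}$. Suction of size $V$ removes all of it except for a fraction $e^{-cV^2/\nu}$, which diffuses across the streamlines and reaches the rear stagnation point. A flow without reversal can turn that corner only if this remainder is essentially bounded. The corner region has size $\nu^{1/4}$; compare the formal analysis of a shear-free cylinder in [9].

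Several tools are borrowed. The use of level curves of the vorticity and of the Bernoulli function follows Gilbarg and Weinberger [6] and Amick [1]. Testing with logarithms and small powers of a solution is due to Moser [12]. In Section 5 we use a version of the rigidity of shear flows of Hamel and Nadirashvili [8], which we prove by the quotient argument of [2].

The paper is organized as follows. Section 2 contains the control problem, the results and some basic estimates. In Section 3 we show that very little vorticity can pass the rear of the body. In Section 4 we show that too much does pass if the suction is weak. Section 5 constructs admissible flows above the threshold.

## 2. PROBLEM STATEMENT

Consider a body in $\mathbb R^2=\mathbb C$ bounded by a smooth Jordan curve $\Gamma_1$ that is symmetric about the real axis. Choose the unit of length so that the conformal map $F$ of $\{|\zeta|>1\}$ onto the exterior of the body satisfies $F(\zeta)=\zeta/2+O(1)$. A circular cylinder then has diameter one. We use the coordinates
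$$x=F(-e^{r-is}),\qquad s\in\mathbb R/2\pi\mathbb Z,\quad r\ge0,$$
with unit vectors $e_s,e_r$ and smooth positive scale factor $h=|\partial_sx|$. The front and rear points of the body are $s=0$ and $s=\pi$. Let $\Omega=\{0<r<2\}$, and identify its upper half with $R=(0,\pi)\times(0,2)$.

A velocity with stream function $\psi$ is $y=h^{-1}(\psi_re_s-\psi_se_r)$. Its clockwise vorticity is $\omega=h^{-2}(\psi_{ss}+\psi_{rr})$. The desired state $z_d$ is the potential flow with velocity $(1,0)$ at infinity, whose stream function is
$$\Psi=\sin s\,\sinh r .$$

Fix a suction profile $g(s)$ that is smooth, positive, even and $2\pi$-periodic. Given $\varepsilon>0$, $\theta\in(0,1]$ and a bound $b$, we consider the problem
$$
(2.1)\qquad
\begin{cases}
\min V\quad\text{over } V\ge 0,\ \text{subject to}\\
-\nu\Delta y+(y\cdot\nabla)y+\nabla p=0,\quad \operatorname{div}y=0&\text{in }\Omega,\\
y=u,\quad u\cdot e_r=-Vg/h,\quad |u\cdot e_s|\le(1-\theta)|z_d|+\varepsilon&\text{on }\Gamma_1,\\
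y\cdot e_s\ge0\ \text{ in }R,\qquad \omega\ge0\ \text{ on }\partial R,\\
|y|\le b\ \text{ in }\Omega,\qquad |y-z_d|\le\varepsilon\ \text{ for }1\le r\le2 .
\end{cases}
$$
A flow is *admissible* if it is smooth on $\overline\Omega$, symmetric about the real axis, and satisfies these constraints. No further condition is imposed at $r=2$. A no-slip wall is allowed for every $\theta$, and for $\theta=1$ the tangential control is at most $\varepsilon$.

Set
$$L=\log(1/\nu),\qquad W=\sqrt{\nu L},\qquad Q(s)=\int_s^\pi g,\qquad \kappa_g=\sup_{0<s<\pi}\frac{2\cos(s/2)}{Q(s)} .$$
All constants may depend on the body and on $g$.

**Theorem 2.1.** *Let $\theta\in(0,1]$ and let $b$ be any positive constant. There exist $c,\varepsilon,\nu_0>0$ such that, for $\nu\le\nu_0$, every admissible flow satisfies $V\ge cW$.*

**Theorem 2.2.** *Let $\theta\in(0,1]$ and $0<\kappa<\kappa_g$. There exist $\varepsilon,\nu_0>0$ such that, for $b=|z_d|+\varepsilon$ and $\nu\le\nu_0$, every admissible flow satisfies $V>\kappa W$.*

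**Theorem 2.3.** *Let $\kappa>\kappa_g$, $\varepsilon>0$, $\theta=1$ and $b=|z_d|+\varepsilon$. For all sufficiently small $\nu$ there is an admissible flow with $V=\kappa W$.*

The admissible set grows with $\varepsilon$ and shrinks with $\theta$. Theorems 2.2 and 2.3 therefore give the asymptotic value of (2.1).

**Corollary 2.1.** *Let $\theta\in(0,1]$, and let $V^*(\nu,\varepsilon)$ be the infimum in (2.1) with $b=|z_d|+\varepsilon$. Then*
$$\lim_{\varepsilon\to0}\liminf_{\nu\to0}\frac{V^*(\nu,\varepsilon)}{\sqrt{\nu\log(1/\nu)}}=\lim_{\varepsilon\to0}\limsup_{\nu\to0}\frac{V^*(\nu,\varepsilon)}{\sqrt{\nu\log(1/\nu)}}=\kappa_g .$$

**Remark 2.1.** For $g\equiv1$ we have $\kappa_g=1$. Since $h=1/2$ on a circular cylinder, this gives the formula of the introduction. For general $g$, the total flux removed at the threshold is $2\kappa_gQ(0)W\ge4W$. The constant $4$ is approached by $g=(\sin^2(s/2)+\eta)^{1/2}$ as $\eta\to0$. Thus the least flux is $4\sqrt{\nu\log(1/\nu)}$ for every body in our normalization, and it corresponds to the limiting profile $|\sin(s/2)|$.

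For the classical exterior problem, the sign condition on $\omega$ can be dropped.

**Corollary 2.2.** *Let $g$ be nondecreasing on $(0,\pi)$, for example constant. Let $y$ be a smooth symmetric stationary flow in the whole exterior of the body, with $y=-(Vg/h)e_r$ on $\Gamma_1$ and $y\to(1,0)$ at infinity. Suppose that the last line of (2.1) holds, with $b,\varepsilon,\nu$ as in Theorem 2.1 or Theorem 2.2. If $0\le V<cW$, respectively $0\le V\le\kappa W$, then $y\cdot e_s<0$ somewhere in $R$.*

*Proof.* Otherwise $\psi_{rr}\ge0$ on the upper wall, so $h^2\omega=\psi_{rr}+Vg'\ge0$ there. Moreover, $\omega=0$ on the axis, and $\omega\to0$ at infinity by interior estimates. The maximum principle gives $\omega\ge0$ in the upper half of the exterior domain. Hence $y$ is admissible, which contradicts the theorem. $\square$

**Remark 2.2.** Theorem 2.3 uses a tangential control that is arbitrarily small but not zero. We do not prove that the constant $\kappa_g$ is attained with an exactly no-slip wall. Nonsymmetric flows and stability in time are not considered.

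**2.1. Basic estimates.** From now on, derivatives and integrals refer to $(s,r)$, and integrals are over $R$ unless indicated otherwise. Normalize $\psi(0,0)=0$ and put
$$\sigma=\psi-V\int_0^sg,\qquad v=(\psi_r,-\psi_s),\qquad \mathcal D=v\cdot\nabla-\nu\Delta .$$
Then $\sigma$ vanishes for $r=0$, $s=0$ and $s=\pi$, and
$$(2.2)\qquad \mathcal D\omega=0,\qquad \Delta\sigma=h^2\omega-Vg',\qquad v\cdot\nabla\sigma=-Vg\,\sigma_r .$$
The absence of reverse flow means $\sigma_r\ge0$. Note that $|g'|\le C\sin s$ on $(0,\pi)$. We also use the vector field $S=\big(\sigma_s\sigma_r,\ \tfrac12(\sigma_r^2-\sigma_s^2)\big)$, which satisfies
$$(2.3)\qquad \operatorname{div}S=\sigma_r\Delta\sigma,\qquad |S|=\tfrac12|\nabla\sigma|^2,\qquad S\cdot\nabla\sigma=\tfrac12|\nabla\sigma|^2\sigma_r .$$

Theorems 2.1 and 2.2 are proved by contradiction. Until the end of Section 4 we work under the following hypothesis.

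**Assumption 2.1.** *We are given a sequence of admissible flows with fixed $\theta$ and uniformly bounded velocities, along which $\nu\to0$, $\varepsilon\to0$ and $V/W\to\kappa\in[0,\infty)$.*

The symbol $o(1)$ refers to this sequence, and all statements hold far enough along it. We put $T=(5+\kappa Q(0))W$.

**Lemma 2.1.** *We have $\omega\ge0$, $0\le\sigma\le2\Psi$, $\int\omega\le C$ and $\int_{r\ge1}\omega=o(1)$. Moreover, $\sigma\to\Psi$ uniformly and in $H^1(R)$. For $t>0$, fixed $0<\ell_1<\ell_2$ and fixed $0\le\chi\in C^1_c(0,\pi)$,*
$$(2.4)\qquad \int_{\sigma<t}|\nabla\sigma|^2\le Ct,\qquad \frac1W\int_{\ell_1W<\sigma<\ell_2W}\chi|\nabla\sigma|^2\le(\ell_2-\ell_1)\int_0^\pi\chi\sin s\,ds+o(1),$$
$$(2.5)\qquad \int\chi h^2\omega\,\sigma_r\ge\frac\theta2\int_0^\pi\chi\sin^2s\,ds-o(1),$$
$$(2.6)\qquad \nu\int_{\sigma\le T,\ r\le7/4}\omega^2\le CW .$$

*Proof.* The maximum principle gives $\omega\ge0$, and $\sigma_r\ge0$ gives $\sigma\ge0$. We have $|\nabla\sigma|\le C$, and $\nabla(\sigma-\Psi)=o(1)$ uniformly for $r\ge1$. The two bounds on $\int\omega$ follow from the divergence theorem. Since $\Delta\sigma\ge-CV\sin s$, comparison with $(1+o(1))\Psi+CVr(2-r)\sin s$ yields $\sigma\le2\Psi$. By Green's formula,
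$$\int|\nabla(\Psi-\sigma)|^2=\int(\Psi-\sigma)h^2\omega+o(1)\le\int\Psi\Delta\sigma+o(1)=o(1).$$
Uniform convergence follows from the gradient bound.

For $G=(\min(\sigma,t_2)-t_1)_+$ with $0\le t_1<t_2$, we have
$$\int_{t_1<\sigma<t_2}\chi|\nabla\sigma|^2=-\int\chi G\Delta\sigma-\int G\chi'\sigma_s+\int_{r=2}\chi G\sigma_r\,ds .$$
The first term on the right is at most $CV(t_2-t_1)$. The choice $\chi=1$, $t_1=0$ gives the first part of (2.4). If $t_i=\ell_iW$, then $G/(t_2-t_1)\to1$ boundedly. The last two terms, divided by $t_2-t_1$, then tend to $\int_0^\pi\chi\sin s\,ds$, which gives the second part.

Next, integrate $\chi\operatorname{div}S$ by parts and subtract the same identity for $\Psi$. This gives
$$\int\chi\sigma_r\Delta\sigma=\frac12\int_0^\pi\chi\,\big(\sin^2s-\sigma_r(s,0)^2\big)\,ds+o(1).$$
The bound on the tangential control now implies (2.5).

Finally, let $G$ be smooth and concave, with $G(t)=t$ on $[0,T]$, $G'=0$ beyond $2T$ and $|G''|\le C/T$. Let $\chi(r)\ge0$ equal one for $r\le7/4$ and vanish near $r=2$. Test $\mathcal D\omega=0$ with $G(\sigma)\chi$ and move all derivatives onto the test function. We obtain
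$$\nu\int\chi G'(\sigma)\,\omega\Delta\sigma+\nu\int_{r=0}\omega\sigma_r\,ds\le C(V+T+\nu/T)\int\omega .$$
This proves (2.6). $\square$

## 3. THE VORTICITY THAT PASSES THE BODY

Let $\rho=\nu^{1/4}$ and define
$$\mathcal Q=(\pi-\rho,\pi)\times(0,\rho),\qquad \mathcal G=\{(s,r)\in R:\sigma<T\}\setminus\overline{\mathcal Q}.$$
In $\mathcal Q$ we have $\sigma\le3\sqrt\nu$. In $\mathcal G$ we have $r\sin s=o(1)$ uniformly.

Since $\sigma_r\ge0$, the complement of $\mathcal G$ is connected. Hence every boundary point of $\mathcal G$ is regular for the Dirichlet problem. Let $w\in C(\overline{\mathcal G})$ solve $\mathcal Dw=0$ with the following data. On the wall, $w$ is $\omega$ times a cutoff with values in $[0,1]$, equal to one for $s\le\pi-2\rho$ and to zero for $s\ge\pi-\rho$. On the rest of $\partial\mathcal G$, $w=0$. Then $0\le w\le\omega$.

**3.1. Localization of the vorticity flux.** The flux in (2.5) is carried by $w$, on levels $\sigma=o(W)$.

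**Lemma 3.1.** *For fixed $s_1<\pi$ and $\eta\in(0,1]$,*
$$\int_{s\le s_1,\ \sigma\ge\eta W}\omega\,\sigma_r=o(1),\qquad \int_{s\le s_1,\ \sigma\le W}(\omega-w)\,\sigma_r=o(1).$$

*Proof.* Let $f=\omega$ or $f=\omega-w$. Consider $\varphi=G(\sigma/W)\chi(s,r)$, where $G\in C_c^\infty(0,5)$ and $\chi$ is smooth and vanishes near $s=\pi$ and for $r\ge7/4$. Then $|v\cdot\nabla\varphi|\le C$ by (2.2), and $\int|\nabla\varphi|^2\le C/W$ by (2.4).

The function $E=\log(1+\sqrt\nu f)\le\sqrt\nu\,\omega$ satisfies $\mathcal DE=\nu|\nabla E|^2$. Testing with $\varphi^2$ gives
$$\nu\int\varphi^2|\nabla E|^2\le2\int E\,|v\cdot\nabla\varphi^2|+4\nu\int|\nabla\varphi|^2\le C\sqrt\nu .$$
We have $|\nabla f|=(f+\nu^{-1/2})|\nabla E|$. By (2.4) and (2.6), the integral of $(f+\nu^{-1/2})^2|\nabla\sigma|^2$ over $\operatorname{supp}\varphi$ is at most $CW/\nu$. Therefore
$$(3.1)\qquad \frac\nu W\int|\varphi||\nabla f||\nabla\sigma|\le CL^{-1/4}.$$

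Now let $\chi=\chi_1(s)\chi_2(r)\ge0$. Here $\chi_1$ is nonincreasing, vanishes near $\pi$, and satisfies $\chi_1'\le-1$ on $[0,s_1]$. The factor $\chi_2$ equals one for $r\le1$ and zero for $r\ge3/2$. Test $\mathcal Df=0$ with $G(\sigma/W)\chi$ in the following two cases:

- $f=\omega$, and $G$ increases from $0$ to $1$ on $[\eta/2,\eta]$;
- $f=\omega-w$, and $G$ decreases from $1$ to $0$ on $[1,2]$.

In the second case, $f$ vanishes where the support of the test function meets $\partial R$, so $\partial_nf\le0$ there. In both cases we obtain
$$\int f\sigma_r\Big(G|\chi_1'|\chi_2+\frac{Vg}WG'\chi\Big)\le C\int_{r\ge1}\omega-\frac\nu W\int\chi G'\,\nabla f\cdot\nabla\sigma+\nu\int f\operatorname{div}(G\nabla\chi).$$
The right-hand side is $o(1)$ by Lemma 2.1 and (3.1). In the first case $G'\ge0$, which proves the first assertion. In the second case, the term with $G'$ on the left is $o(1)$ by the first assertion with a larger $s_1$. $\square$

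**3.2. The obstruction at the rear stagnation point.**

**Proposition 3.1.** *We have $w\le L^3$ in $\mathcal G\cap\{r\ge3/2,\ s>\pi/2\}$.*

*Proof.* Suppose that $w>L^3$ at some point of this set.

Step 1: By the maximum principle, the component of $\{w>L^3\}$ containing this point reaches the wall at some $s<\pi-\rho$. Hence there is a simple arc $\gamma$ in $\mathcal G$, starting on the wall, along which $\omega>L^3$ and $\sigma\le T$. We stop it when it first meets $\{r=3/2,\ s>\pi/2\}$. Join its endpoint to the axis $s=\pi$ by a segment with $r=3/2$, which has length $o(1)$.

The arc, the segment, the axis and the wall bound a Jordan domain $\mathcal U\subset R$. The arc avoids $\overline{\mathcal Q}$, so $\mathcal Q\subset\mathcal U$. The connected set $\{r\ge1,\ \sin s\ge1/2\}$ reaches $r=2$ and does not meet $\partial\mathcal U$, so it is disjoint from $\overline{\mathcal U}$.

Write $\xi=\pi-s$ and define on $\overline{\mathcal U}$
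$$\beta=64(r-1)_+^6\,\mathbf 1_{\{s>\pi/2\}}+C_0\nu^4(\pi^2-\xi^2).$$
Where the first summand is nonzero we have $-\psi_s\ge1/2$, so $\mathcal D$ applied to it is at least $-C\nu^5$. Also $\mathcal D(\pi^2-\xi^2)=2\xi\sigma_r+2\nu\ge2\nu$. Thus $\mathcal D\beta\ge0$ for a suitable $C_0$. Moreover $\beta\ge0$, $\beta\ge1$ on the segment, and $\beta\le C\nu^4$ in $\mathcal Q$.

Put $k=L^3/T$. The function $\sigma-VQ$ differs from $\psi$ by a constant, so $\mathcal D(\sigma-VQ)=-\nu h^2\omega\le0$. It is nonpositive on the wall and on the axis. The maximum principle gives
$$(3.2)\qquad \omega\ge k(\sigma-VQ-\beta)\quad\text{in }\mathcal U .$$

Step 2: We extend this bound to small values of $\sigma$. Let
$$N=V+\nu,\qquad Z=\xi(r+r^2),\qquad \varsigma=\sigma+\mu Z\quad(\mu>0).$$
Then $0\le Z\le20$, $Z_s\le0$, $\xi\le Z_r\le5\xi$ and $\Delta Z=2\xi$. By (2.2), $\mathcal D\sigma\le\nu Vg'\le C\nu N\xi$. Since $\sigma_rZ_s\le0$ and $-\sigma_s\le|\varsigma_s|$, we also have $\mathcal DZ\le5\xi|\varsigma_s|-cN\xi$. For $\mu\ge C_1\nu$ with $C_1\geq 1$ large, it follows that
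$$\mathcal D\varsigma\le\mu\xi\,(5|\varsigma_s|-cN/2)\le C_2\,\mu\,\varsigma_s^2/N .$$
Consequently $\mathcal D(e^{K\varsigma}-1)\le0$ for $K=C_2\mu/(\nu N)$.

Suppose now that $40\mu\le t\le CN$ and $\mu t\le C\nu N$, and that $\omega\ge k(ct-\beta)$ in $\mathcal U\cap\{\sigma\ge t/2\}$. Decrease $c$ so that $ct\le T$. In $\mathcal U\cap\{\varsigma<t\}$ compare $\omega$ with
$$k\Big(ct\,\frac{e^{K\varsigma}-1}{e^{Kt}-1}-\beta\Big).$$
This subsolution is at most $\omega$ on $\gamma$, and also on $\{\varsigma=t\}$, where $\sigma\ge t/2$. It is nonpositive on the wall, the axis and the segment. Since $Kt\le C$, we conclude that $\omega\ge k(c'\varsigma-\beta)$ in $\mathcal U\cap\{\varsigma<t\}$.

Apply this first with $\mu=C_1\nu$ and $t$ a large multiple of $N$. The hypothesis holds by (3.2). Together with (3.2), the conclusion gives $\omega\ge k(c\sigma-\beta)$ in all of $\mathcal U$. We may then apply it again with $\mu=C_1\sqrt{\nu N}$ and $t=40\mu$. Where $\varsigma\ge t$ we have $\sigma\ge\varsigma/2$, so
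$$(3.3)\qquad \omega\ge k\big(c\,\sigma+c\sqrt{\nu N}\,Z-\beta\big)\quad\text{in }\mathcal U .$$

Step 3: Consider the disc of radius $\rho/4$ centered at the center of $\mathcal Q$. There $Z\ge\rho^2/16$ and $|Vg'|\le CN\rho$, while
$$\frac{k\sqrt{\nu N}\rho^2}{N\rho}\ge cL^{9/4}\to\infty .$$
Hence (2.2) and (3.3) give, in this disc,
$$\Delta\sigma\ge ck\,(\sigma+c\nu^{3/2}).$$
The function $\sigma+c\nu^{3/2}$ is at most one on the boundary of the disc. Comparison with the radial solution of $\Delta\phi=ck\phi$ bounds it at the center by
$$C\exp(-c\sqrt k\,\rho)\le C\exp(-cL^{5/4})=o(\nu^{3/2}).$$
Thus $\sigma<0$ at the center, which contradicts $\sigma_r\ge0$. $\square$

## 4. LOWER BOUNDS FOR THE SUCTION

**4.1. A small power of the vorticity.** Fix $n\ge1$, to be chosen later, and put
$$M=\nu^{-1/2}/L,\qquad \alpha=n/L,\qquad f=\min\{1,(w+1)/M\}^{\alpha}.$$
By Proposition 3.1,
$$(4.1)\qquad f\le e^{-n/2}+o(1)\quad\text{in }\mathcal G\cap\{r\ge3/2,\ s>\pi/2\}.$$

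Since $f$ is a concave function of $w$, we have $\mathcal Df\ge\nu\frac{1-\alpha}\alpha|\nabla f|^2/f$ in the sense of distributions. Note that $\nu/\alpha=W^2/n$. Let $\varphi$ be Lipschitz with compact support in $\mathcal G$. Test with $\varphi^2$, and use Young's inequality to absorb the cross term into a fraction $L^{-1/4}$ of the gradient term. This gives
$$(4.2)\qquad (1-o(1))\frac{W^2}n\int\varphi^2\frac{|\nabla f|^2}f\le-\int f\,v\cdot\nabla\varphi^2+n\nu L^{-3/4}\int|\nabla\varphi|^2 .$$

Under the map $(s,r)\mapsto(s,\ell)=(s,\sigma/W)$, the measure $W^{-1}\sigma_r\,ds\,dr$ becomes $ds\,d\ell$. After passing to a subsequence, there is therefore a function $0\le A\le1$ on $\Pi=(0,\pi)\times(0,5+\kappa Q(0))$ such that
$$\frac1W\int f\,\phi(s,\sigma/W)\,\sigma_r\to\iint_\Pi A\phi\,ds\,d\ell\qquad\text{for all }\phi\in C_c(\Pi).$$

The first lemma says that $A$ is small on the streamlines that pass the body. The second says that it is not small near the wall.

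**Lemma 4.1.** *We have $A\le e^{-n/2}$ almost everywhere in $\{0<\ell-\kappa Q(s)<4\}$.*

*Proof.* In (4.2) take
$$\varphi=G\big((\sigma-VQ)/W\big)\chi_1(s)\chi_2(r),\qquad G\in C^\infty_c(0,4).$$
Here $\chi_1$ is nondecreasing, zero near $0$ and one near $\pi$. The factor $\chi_2$ is nonincreasing, one for $r\le3/2$ and zero near $2$. On $\operatorname{supp}\varphi$ we have $cW\le\sigma<T$, so this support is a compact subset of $\mathcal G$. Since $\int|\nabla\varphi|^2\le C/W$, we get $\int f\,v\cdot\nabla\varphi^2\le o(W)$. Moreover,
$$v\cdot\nabla\varphi^2=G^2\sigma_r(\chi_1^2)'-G^2\psi_s\,\chi_1^2(\chi_2^2)' .$$
Both products on the right are nonnegative. They have the same integral $W\int G^2$, because $\operatorname{div}v=0$. The second is supported where (4.1) holds. In the limit,
$$\iint A\,G^2(\ell-\kappa Q)\,(\chi_1^2)'\,ds\,d\ell\le e^{-n/2}\int G^2 .$$
Since $G$ and $\chi_1$ are arbitrary, the assertion follows. $\square$

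**Lemma 4.2.** *For every open interval $I\Subset(0,\pi)$ there is $c_I>0$, independent of $n$, such that $\operatorname{ess\,sup}_{I\times(0,1)}A\ge c_I$.*

*Proof.* Let $t=\sqrt\nu/L$, and fix $0\le\chi\in C_c^\infty(I)$ with $\chi\not\equiv0$.

In (4.2) take $\varphi$ equal to one on $\{s\in I,\ t\le\sigma\le W\}$. We choose it as the product of a cutoff in $s$ and a piecewise linear function of $\sigma$ supported in $[t/2,2W]$. Then $\int|v\cdot\nabla\varphi^2|\le CW$ and $\int|\nabla\varphi|^2\le C/t$. Since $\nu L^{-3/4}/t=o(W)$, we obtain
$$(4.3)\qquad W\int_{s\in I,\ t\le\sigma\le W}|\nabla f|^2\le Cn .$$

Let $\eta\in(0,1)$. Let $G$ be piecewise linear, zero outside $[t,\eta W]$ and one on $[2t,\eta W/2]$. Multiply the first identity in (2.3) by $\chi G(\sigma)f$ and integrate by parts. The term coming from $[t,2t]$ has a favorable sign, and the term with $\chi'$ is $O(W)$. Hence
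$$\frac1{\eta W}\int_{\eta W/2<\sigma<\eta W}\chi f|\nabla\sigma|^2\sigma_r\ge\int\chi Gf\,h^2\omega\,\sigma_r-\int\chi G|S||\nabla f|-o(1).$$
By (2.4) and (4.3), the last integral is at most $C\sqrt{n\eta}$.

We have $Gf=1$ outside three sets, and on each of them the integral of $\chi\omega\sigma_r$ is $o(1)$:

- On $\{\sigma\ge\eta W/2\}$ this is Lemma 3.1.
- On $\{\sigma\le2t\}$ the integral is at most $C(Wt/\nu)^{1/2}=CL^{-1/4}$, by (2.4) and (2.6).
- On $\{w<M,\ \sigma\le W\}$ it is at most $CMW+o(1)=o(1)$, by Lemma 3.1.

Using (2.5) and $|\nabla\sigma|\le C$, we find
$$C\operatorname*{ess\,sup}_{I\times(0,1)}A\ge\frac\theta2\int_0^\pi\chi\sin^2s\,ds-C\sqrt{n\eta}.$$
It remains to let $\eta\to0$. $\square$

*Proof of Theorem 2.1.* If the theorem fails, Assumption 2.1 holds with $\kappa=0$. Lemmas 4.1 and 4.2 then give $c_I\le e^{-n/2}$ for every $n$, which is impossible. $\square$

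**4.2. The sharp constant.** For $\kappa>0$ the regions in the two lemmas have to be connected. The bound on the speed allows us to do so by a linear transport inequality.

**Lemma 4.3.** *Suppose in addition that $b=|z_d|+\varepsilon$. Then, for every $\lambda>0$,*
$$(4.4)\qquad \partial_sA+(\lambda\sin s-\kappa g)\,\partial_\ell A+\frac{n\lambda^2}4\sin s\;A\ge0\quad\text{in the sense of distributions on }\Pi .$$

*Proof.* We call a *band* the preimage of a compact rectangle in $\Pi$. On a band $r=o(1)$, so
$$(4.5)\qquad 0\le\sigma_r\le|\nabla\sigma|\le\sin s+o(1).$$

Multiply the first identity in (2.3) by $\chi(s)G(\sigma/W)$. Here $0\le\chi\in C_c^\infty(0,\pi)$, and $G$ increases from $0$ to $1$ on a compact interval of positive numbers. Lemma 3.1 and the convergence $\sigma\to\Psi$ give
$$\frac1W\int\chi G'|\nabla\sigma|^2\sigma_r\to\int_0^\pi\chi\sin^2s\,ds=\frac1W\int\chi G'\sin^2s\;\sigma_r .$$
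In view of (4.5), $W^{-1}(\sin^2s-|\nabla\sigma|^2)\sigma_r\to0$ in $L^1$ on bands.

Next consider $W^{-1}(\sin s-\sigma_r)|\nabla\sigma|^2$. Its negative part tends to zero in $L^1$ by (4.5). Its integral against $\chi$ between two levels is at most $o(1)$, by (2.4) and the limit just proved. So it also tends to zero in $L^1$. Altogether,
$$(4.6)\qquad \frac{|\nabla\sigma|^2\sigma_r-\sin^2s\;\sigma_r}W\to0,\qquad \frac{|\nabla\sigma|^2-\sin s\;\sigma_r}W\to0\qquad\text{in }L^1\text{ on bands.}$$

Let $\phi\in C_c^\infty(\Pi)$ and $\varphi=\phi(s,\sigma/W)$. From (4.2),
$$\limsup\frac Wn\int\varphi^2\frac{|\nabla f|^2}f\le-\iint A\,(\partial_s-\kappa g\,\partial_\ell)\phi^2 .$$
Integration by parts, together with (2.3), Lemma 3.1 and (4.6), gives
$$-2\int\frac{\varphi^2}{\sin s}\,S\cdot\nabla f\to\iint A\sin s\;\partial_\ell\phi^2 .$$
Finally,
$$\frac{2\lambda|S||\nabla f|}{\sin s}\le\frac Wn\frac{|\nabla f|^2}f+\frac{n\lambda^2f|\nabla\sigma|^4}{4W\sin^2s}.$$
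By (4.5) and (4.6), the integral of the last term against $\varphi^2$ has upper limit at most $\frac{n\lambda^2}4\iint A\sin s\,\phi^2$. These relations give (4.4) for test functions of the form $\phi^2$. Such squares approximate every nonnegative test function in $C^1$. $\square$

*Proof of Theorem 2.2.* If the theorem fails, Assumption 2.1 holds with $b=|z_d|+\varepsilon$ and some $\kappa<\kappa_g$. Choose $s_0\in(0,\pi)$ and $\lambda>0$ with
$$\kappa Q(s_0)<\lambda(1+\cos s_0)<2\cos(s_0/2).$$
Then $a:=\lambda^2(1+\cos s_0)/4<1/2$.

The characteristics of (4.4) are the curves $\ell=P(s)+\text{const}$, where
$$P(s)=\kappa Q(s)-\lambda(1+\cos s).$$
We have $P(s_0)<0=P(\pi)$. Take a regular value of $P$ in $(P(s_0),0)$, and consider the last point at which it is attained. A small interval $I\Subset(s_0,\pi)$ around this point has the property that $P(s)\ge P(s_*)$ whenever $s_*\in I$ and $s\ge s_*$.

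Hence the characteristics issued from $I\times(0,1)$ stay in $0<\ell<3$ up to $s=\pi$. They enter the region of Lemma 4.1 before they reach $s=\pi$. By (4.4), the function $A\exp(-n\lambda^2\cos s/4)$ is nondecreasing along almost every one of them. Therefore
$$A\le e^{-n(1/2-a)}\quad\text{almost everywhere in }I\times(0,1).$$
For large $n$ this contradicts Lemma 4.2. $\square$

## 5. ADMISSIBLE FLOWS ABOVE THE THRESHOLD

In this section we prove Theorem 2.3. We prescribe the vorticity on the wall and show that the resulting tangential velocity is small. Let $V=\kappa W$ with $\kappa>\kappa_g$, and put
$$\delta=\nu/V,\qquad \Lambda=V/\delta=\kappa^2L,\qquad Y=r/\delta,\qquad m(s)=h(s,0)^{-2}.$$
Fix $\varepsilon_1\in(0,1)$ with $3\varepsilon_1\le\varepsilon\min h$. Choose $j\in C_c^\infty(0,\pi)$, extended oddly, such that
$$0\le j\le(1-\varepsilon_1)\sin s,\qquad \sin s-j\le2\varepsilon_1\qquad\text{on }(0,\pi).$$

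**5.1. The fixed point problem.** Let $X$ be the space of $C^2$ functions on $(\mathbb R/2\pi\mathbb Z)\times[0,2]$ that are odd in $s$ and vanish for $r=0$ and $r=2$. For $\phi\in X$ and $\tau\in[0,1]$, set $\sigma=\Psi-\phi$ and $\psi=\sigma+V\int_0^sg$. Solve
$$\mathcal D\omega=0,\qquad \omega|_{r=0}=\tau mgj/\delta,\qquad \omega|_{r=2}=0 .$$
Then $\omega$ is odd in $s$ and nonnegative in $R$. Define $\mathcal K_\tau\phi\in X$ by $-\Delta\mathcal K_\tau\phi=h^2\omega-Vg'$.

This is a compact homotopy. Its fixed points are smooth and satisfy (2.2). They are Navier-Stokes flows, since the pressure is single valued by symmetry.

For $d,\eta>0$, let $\mathcal O_\tau$ be the set of $\phi\in X$ with
$$(5.1)\qquad |\nabla\phi-(0,\tau je^{-gY})|<\eta\ \text{ everywhere},\qquad |\phi_{sr}|<\tfrac12\ \text{ where }|\sin s|\le d .$$

**Proposition 5.1.** *There exist $d,\eta>0$ with the following property. As $\nu\to0$, the left-hand sides in (5.1) tend to zero uniformly over all $\tau\in[0,1]$ and all fixed points of $\mathcal K_\tau$ that satisfy (5.1) with non-strict inequalities.*

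*Proof.* Write $I_i=\{s\in(0,\pi):\sin s\ge id\}$. We choose $d$ first and then $\eta$ much smaller. For such $\eta$, (5.1) implies that $\sigma_r\ge0$ in $R$, that $\sigma_r\ge c_0:=\varepsilon_1d/2$ for $s\in I_1$, and that
$$(5.2)\qquad |\nabla\sigma|^2\le(\sin s+3\eta)\,\sigma_r\qquad\text{for }s\in I_1,\ r\le\nu^{1/4}.$$

Step 1: We bound the vorticity. Choose $\eta_1>0$ and $a\in(0,1/4)$ such that
$$E_0:=\frac1{2\kappa_g^2}-6\eta_1\quad\text{satisfies}\quad\kappa^2E_0\ge\tfrac12+2a .$$
For $s_*\in\operatorname{supp}j\cap(0,\pi)$, put
$$q=\frac{Q(s_*)}{2(1+\cos s_*)},\qquad E(s)=-\eta_1+\int_{s_*}^s\big(qg-q^2\sin-\eta_1\big).$$
Then $E<0$ near $s_*$. By the definition of $\kappa_g$,
$$E(\pi)\ge\frac{Q(s_*)^2}{4(1+\cos s_*)}-5\eta_1>E_0 .$$
By adding a smooth nonincreasing function supported near $s=0$, we arrange that $E(0)>E_0$ as well.

Use a finite partition of unity to split the wall data into pieces, each supported where one such function $E$ is negative. This splits $\omega$ into a finite sum of solutions $\omega_i$ of the same linear equation. Choose $d$ so small that $j=0$ outside $I_5$ and all these functions $E$ exceed $E_0$ outside $I_4$. Then choose $\eta\le1/6$ so small that also $6q^2\eta\le\eta_1$ for all the corresponding $q$.

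For $B=\delta^{-1}\exp(-q\sigma/\delta-\Lambda E(s))$, the relations (2.2) and $\omega\ge0$ give
$$\mathcal DB\ge\Lambda B\,\big[(qg-E')\sigma_r-q^2|\nabla\sigma|^2-o(1)\big].$$
By (5.2), this is nonnegative for $s\in I_1$ and $r\le\nu^{1/4}$. For $s\in I_1$ and $r\ge\nu^{1/4}$, the function $B$ is smaller than any power of $\nu$. Outside $I_4$ we have $B\le C\sqrt L\,\nu^{2a}$.

Let $\chi(s)\ge0$ equal one on $I_4$ and be supported in $I_3$. Since $\mathcal Ds=\sigma_r$, it follows that $\mathcal D(\chi B+\nu^as)\ge0$ in $R$. Therefore $\omega_i\le C(\chi B+\nu^as)$. In particular, $\omega\le C\nu^a$ outside $I_4\times[0,\nu^{1/4}]$.

Inside this rectangle $e^{-c_1\sigma/\delta}$ is a supersolution, where $c_1=\frac12\min g$. Combining it with gradient estimates on discs of radius $\nu$, we obtain
$$(5.3)\qquad \omega+\nu|\nabla\omega|\le C\delta^{-1}e^{-cY}\mathbf 1_{I_3}(s)+C\nu^a\quad\text{in }R .$$

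The Dirichlet Green function of the flat cylinder satisfies $|\nabla_zG(z,z')|\le C\min(|z-z'|^{-1},\,r'|z-z'|^{-2})$. Hence
$$(5.4)\qquad |\nabla\phi|\le\frac C{1+Y}+C\nu^a\ \text{ everywhere},\qquad |\nabla\phi|\le C\nu^a\ \text{ where }|\sin s|\le2d .$$
Where $|\sin s|\le2d$, interpolation in (5.3) shows that $\Delta\phi\to0$ in a Hölder norm with small exponent. Local Schauder estimates now give $\phi_{sr}\to0$ uniformly where $|\sin s|\le d$.

Step 2: We show that the layer is locally a shear flow. Take any sequence of fixed points with $\nu\to0$, with convergent $\tau$, and with points $s_\nu\to s_*$ in $I_2$. The functions
$$(x_1,Y)\mapsto\sigma(s_\nu+\delta x_1,\delta Y)/\delta$$
have bounded gradients and Laplacians, and they vanish for $Y=0$. A subsequence converges to some $\Sigma$, in $C^1_{loc}$ and weakly in $W^{2,4}_{loc}$ on the closed half-plane. We have $\Sigma_Y\ge c_0$.

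The rescaled viscosity is $V\to0$, so $\operatorname{div}\big(\Delta\Sigma\,(\Sigma_Y,-\Sigma_{x_1})\big)=0$. This can be written as
$$\operatorname{div}\big(\Sigma_Y^2\,\nabla(\Sigma_{x_1}/\Sigma_Y)\big)=0 .$$
The quotient is bounded and vanishes for $Y=0$. Caccioppoli's inequality with logarithmic cutoffs shows that it vanishes identically. Thus $\Sigma=\Sigma(Y)$. This function is convex, and $\Sigma'(\infty)=\sin s_*$ by (5.4). In particular, $c_0\le\Sigma'\le1$.

We also have
$$(5.5)\qquad \delta\nu|\nabla\omega|\to0\quad\text{uniformly on }I_2\times[0,1].$$
To see this, rescale $\delta\omega$ by the length $\nu\ll\delta$ around any sequence of points. A subsequence converges in $C^1_{loc}$ to a bounded solution of a drift-diffusion equation with constant drift, in the plane or in a half-plane. In the half-plane case the boundary value is constant and the drift is tangential, so odd reflection reduces it to the first case. Bounded solutions in the plane are constant, as the Fourier transform shows.

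Step 3: We identify the profile. Define the loss of total head $D$ in $R$ by
$$D_s=-\omega\psi_s-\nu\omega_r,\qquad D_r=-\omega\psi_r+\nu\omega_s,\qquad D(\pi/2,1)=0 .$$
These equations are compatible because $\mathcal D\omega=0$, and they imply $\mathcal DD=\nu\omega\Delta\psi$. By (5.3), we have $|D|\le Ce^{-cY}+C\nu^a$ in $R$, and $|D|\le C\nu^a$ for $s\in\partial I_2$. By (5.5), along the subsequences of Step 2,
$$(5.6)\qquad D\to\tfrac12m(s_*)\big(\sin^2s_*-\Sigma'(Y)^2\big)\quad\text{locally uniformly.}$$

Let $U_0(s,t)$ be the profile $\sin s-\tau je^{-gY}$, written as a function of its primitive $t=\int_0^Y(\sin s-\tau je^{-gY'})\,dY'$. Then
$$U_0\,\partial_tU_0=N_0,\qquad\text{where }N_0:=g\,(\sin s-U_0)\ge0 .$$
For $\eta_2>0$ put
$$D^\pm(s,t)=m\Big(\tfrac12(\sin^2s-U_0^2)\pm\eta_2e^{-c_1t}\Big).$$
We claim that the maximum of $\pm\big(D-D^\pm(s,\sigma/\delta)\big)$ over $I_2\times[0,1]$ is at most $o(1)$.

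Suppose instead that it stays above a positive constant along a sequence. The maximum points then have bounded $Y$ and do not lie over $\partial I_2$. They do not lie on the wall either. Indeed, there $\delta\omega=mN_0$, so that
$$\pm\delta\,\partial_r(D-D^\pm)=m\sigma_r\eta_2c_1+o(1)>0 .$$
At an interior maximum, the vanishing of the $r$-derivative and (5.5) give $\delta\omega+D^\pm_t=o(1)$. Since $\Lambda\to\infty$,
$$\Lambda^{-1}\mathcal D(D-D^\pm)=\delta\Delta\sigma\,(\delta\omega+D_t^\pm)+g\sigma_rD^\pm_t+|\nabla\sigma|^2D^\pm_{tt}+o(1).$$
Apply Step 2 at the maximum points, and let $U\in[c_0,1]$ be the limit of $\sigma_r$ there. The inequality $\pm\mathcal D(D-D^\pm)\ge0$ becomes
$$\pm\,gN_0\Big(\frac U{U_0}-1\Big)-\eta_2c_1e^{-c_1t}(g-c_1U)\ge0 .$$
By (5.6) we have $\pm(U-U_0)<0$, and $g-c_1U>0$. This is a contradiction, and the claim follows.

Since $\eta_2$ is arbitrary, every limit in Step 2 satisfies $\Sigma'=U_0(s_*,\Sigma)$ and $\Sigma(0)=0$. Hence
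$$\Sigma'=\sin s_*-\tau j(s_*)e^{-g(s_*)Y}.$$
Together with (5.4), this proves that $\nabla\phi-(0,\tau je^{-gY})\to0$ uniformly. $\square$

**5.2. Conclusion of the construction.**

*Proof of Theorem 2.3.* For fixed $\nu$, elliptic estimates bound in $X$ all fixed points considered in Proposition 5.1. We intersect the sets $\mathcal O_\tau$ with a ball of $X$ whose radius exceeds this bound. For small $\nu$, Proposition 5.1 shows that no fixed point lies on the boundary of the resulting open subset of $[0,1]\times X$.

The map $\mathcal K_0$ is constant, and its value has norm $O(V)$, so it lies in $\mathcal O_0$. The Leray-Schauder degree is therefore one, and $\mathcal K_1$ has a fixed point in $\mathcal O_1$.

The corresponding flow satisfies $\sigma_r\ge0$ and $\omega\ge0$ in $R$, and
$$\nabla\psi=\nabla\Psi-(0,je^{-gY})+o(1)\quad\text{uniformly.}$$
Since $0\le j\le\Psi_r$ in $R$, we have $|y|\le|z_d|+o(1)$ in $\Omega$. Also $y-z_d=o(1)$ for $r\ge1$. On the upper wall, $u\cdot e_r=-Vg/h$ and
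$$0\le u\cdot e_s=(\sin s-j+o(1))/h\le\varepsilon .$$
The flow is therefore admissible for all sufficiently small $\nu$. $\square$
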